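# Two Sharp Bounds on the Number of Regular Linear Systems That Fit Noisy Input–Output Spectra

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A propagation path can be studied by recording a signal before and after it crosses the medium and fitting a linear system to the two noisy records. Holmes (Ref. 1) treated this problem for a finite-memory system with one input and one output. He showed that least-squares stochastic approximation converges to the wrong system, and that a corrected recursion converges to the right one if the input noise variance is known. A link with several transmitters and receiving stations has a separate variance on every channel, and these are seldom known. One must then ask how many systems can account for the same records.

Let the input $u_n\in\mathbb R^p$ be zero-mean and wide-sense stationary, with a spectral density $F(\omega)$ that is positive definite almost everywhere. Let the output $v_n\in\mathbb R^m$ be

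$$v_n=\sum_j\phi_j u_{n-j},\qquad H(z)=\sum_j\phi_jz^j,\qquad z=e^{-i\omega}\tag{1}$$

where the real matrices $\phi_j$ decrease geometrically in $|j|$. The system has *finite memory* if only finitely many $\phi_j$ are nonzero. We observe $u_n+\epsilon_n$ and $v_n+\delta_n$. The $p+m$ noise components are white, and are uncorrelated with each other and with the input at all lags. Their variances form unknown vectors $a\in\mathbb R^p$ and $b\in\mathbb R^m$.

A *model* is a quadruple $(H,F,a,b)$. Two models are *equivalent* if the observations have the same spectral density under both. For Gaussian signals, no procedure can distinguish equivalent models.

Some nondegeneracy condition is needed for a count, since a memoryless system with white input already belongs to a continuum of equivalent models. We call a system, and any model containing it, *regular* if the identity

$$H\,\mathrm{diag}(\alpha)\,H^*+\mathrm{diag}(\beta)=0\quad\text{for all }\omega\tag{2}$$

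has no real solution other than $\alpha=0,\ \beta=0$. As Eq. (5) will show, this means that no change of the variances is invisible to first order. For one output, it says that $1,|H_1|^2,\dots,|H_p|^2$ are linearly independent. Almost every system with $\ell\ge p+1$ taps is regular, because failure is an algebraic condition and the first row $(1+z,\dots,1+z^p)$ avoids it.

This article proves the following for any number of outputs.

1. At most $p!$ regular finite-memory models are equivalent to one another.
2. At most $(p+1)!$ regular models of unrestricted memory are equivalent to one another. Both bounds are attained.
3. For causal finite-memory systems whose minors do not vanish on the unit circle, an explicit condition is necessary and sufficient for the system to be identified, among causal finite-memory systems, for every input.

The scalar problem is studied in Refs. 2–5, and the case $p=m=1$ of our bounds is not new. Multivariable identifiability conditions and procedures appear in Refs. 4 and 6, and Ref. 7 describes the continuous families that arise with colored noise. We know of no earlier sharp count for several inputs. Two ideas are borrowed. Counting roots of determinants in their diagonal entries is familiar from the additive inverse eigenvalue problem (Ref. 8). The bordered-minor argument in Section 5 comes from factor analysis (Ref. 9), where it settles the case $m>p$ of the third result.

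## 2. Development of the Variance Equations

Normalize spectra so that white noise of unit variance has density one. The observations have the density

$$S=\begin{bmatrix}P&C^*\\ C&Q\end{bmatrix}=\begin{bmatrix}I\\ H\end{bmatrix}F\begin{bmatrix}I&H^*\end{bmatrix}+\mathrm{diag}(a,b)\tag{3}$$

For a trial vector $a\in\mathbb C^p$, define

$$\pi_\omega(a)=\det(P-\mathrm{diag}\,a),\qquad G_\omega(a)=Q-C(P-\mathrm{diag}\,a)^{-1}C^*$$

Every model of $S$ satisfies

$$H=C(P-\mathrm{diag}\,a)^{-1},\qquad G_\omega(a)=\mathrm{diag}\,b\tag{4}$$

and $F=P-\mathrm{diag}\,a$. Distinct equivalent models therefore have distinct vectors $a$. At a model, the derivative of $G_\omega$ in the direction $\alpha$ is

$$\partial_\alpha G_\omega(a)=-H\,\mathrm{diag}(\alpha)\,H^*\tag{5}$$

For a regular system, Eq. (2) has no nonzero complex solution, even on an interval of frequencies. This follows by analytic continuation and separation into Hermitian and skew-Hermitian parts.

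No smoothness of $F$ was assumed. The following lemma lets us proceed as though it had been.

**Lemma 1.** Let finitely many equivalent models be given. Then $S$ can be replaced by a Hermitian matrix, real-analytic on an interval $\Omega$, such that each given model satisfies $\pi_\omega(a)\ne0$ and Eqs. (4) and (5) throughout $\Omega$. If all the systems have finite memory, the replacement can be taken rational in $z$.

*Proof.* For each model, put $W=[-H,\ I]$ and $D=\mathrm{diag}(a,b)$. By Eq. (3),

$$W(S-D)=0,\qquad (S-D)W^*=0\tag{6}$$

Regard these equations, for all the given models together, as a linear system for the entries of $S$. Its coefficients are analytic, so the coefficient matrix and the augmented matrix have their maximal ranks at all but finitely many frequencies. Choose such a frequency $\omega_0$ at which Eq. (3) holds, with $F$ positive definite, for every model. The system is solvable there, so the two maximal ranks agree.

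Hold the free unknowns at their values in $S(\omega_0)$ and find the others by Cramer's rule. This solution is analytic near $\omega_0$, and it is rational when the memories are finite. Its Hermitian part has the same properties, since $\bar z=1/z$, and also solves Eq. (6). On a small interval, each $P-\mathrm{diag}\,a$ stays nonsingular. Equation (6) then gives Eqs. (4) and (5). ∎

A polynomial is *multiaffine* if it has degree at most one in each variable. The function $\pi_\omega$ is multiaffine in $a$. So is each entry of $\pi_\omega G_\omega$, since it is the determinant of $P-\mathrm{diag}\,a$ bordered by one row and one column.

For an irreducible variety $Y\subset\mathbb C^p$, let $\deg Y$ be the degree of its closure under the Segre embedding, in which multiaffine polynomials become linear forms. We use four standard facts (Refs. 10 and 11).

(a) $\deg\mathbb C^p=p!$, and a point has degree one. If $\dim Y=r$, then $\deg(Y\times\mathbb C)=(r+1)\deg Y$.

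(b) The common zero set in $Y$ of any family of multiaffine polynomials has irreducible components whose degrees add up to at most $\deg Y$ (Bézout's inequality).

(c) If $N$ holomorphic equations have an isolated solution on an irreducible variety of dimension $N$, then every sufficiently small perturbation of them has an isolated solution nearby.

(d) In an algebraic family of systems of equations, the parameters giving at least $t$ isolated solutions form a constructible set, that is, a finite Boolean combination of zero sets of polynomials.

## 3. First Bound: Finite Memory

**Theorem 1.** For any $p,m\ge1$, at most $p!$ regular finite-memory models are equivalent to one another. No bound on the memories is assumed. The number $p!$ is attained by distinct causal systems with independent first-order moving-average inputs.

The idea is to eliminate the unknown output variances by expanding about $z=0$, where a nonconstant squared gain of a finite-memory system has a pole.

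*Proof.* Take any finite collection of such models and make $S$ rational by Lemma 1. Equations (4) and (5) become identities between rational functions of $z$, with $H^*=H(1/z)^T$.

Expand $\pi$ and the entries of $\pi G$ in Laurent series about $z=0$. Every coefficient is a multiaffine polynomial in $a$. For an integer $k$, let $L_k$ consist of

- all coefficients of the off-diagonal entries of $\pi G$, and
- the coefficients of $z^i$, $i<k$, in $\pi$ and in the diagonal entries of $\pi G$.

Let $V_k\subset\mathbb C^p$ be the zero set of $L_k$. Then $V_{k+1}\subset V_k$.

Consider one of the models, and let $e$ be the order at $z=0$ of the nonzero rational function $\pi(a)$. Since $\pi G=\pi\,\mathrm{diag}\,b$ at this point, we have $a\in V_e$. We claim that $a$ is isolated in $V_e$.

Suppose that every member of $L_e$ has zero derivative at $a$ in a direction $\alpha\in\mathbb C^p$. By Eq. (5),

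$$\partial_\alpha(\pi G)-(\partial_\alpha\pi)\,\mathrm{diag}\,b=-\pi M,\qquad M(z)=H(z)\,\mathrm{diag}(\alpha)\,H(1/z)^T\tag{7}$$

The left side is diagonal and has order at least $e$ at $z=0$. Hence $M$ is diagonal and has no pole there. Its diagonal entries are Laurent polynomials unchanged by $z\mapsto1/z$, so they are constants. Regularity gives $\alpha=0$. The differentials of $L_e$ thus have rank $p$ at $a$, which proves the claim.

The integer $e$ may vary from model to model, so we count all points that are isolated in at least one $V_e$. Start with the smallest $e$ that occurs. By Facts (a) and (b), the components of $V_e$ have total degree at most $p!$. At each passage from $V_k$ to $V_{k+1}$, set aside the components that are points and cut the remaining components by $L_{k+1}$. By Fact (b), the number of points set aside plus the total degree remaining never increases. Every isolated point of every $V_k$ is eventually set aside. There are therefore at most $p!$ models.

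For attainment when $p=1$, take every entry of $H$ equal to $1+z$. For $p\ge2$, put

$$x=p+4+z+z^{-1},\qquad f_i=x-i\tag{8}$$

These functions are positive on the unit circle for $i\le p+1$. Write $f=f_1\cdots f_p$. Given a permutation $\sigma$ of $1,\dots,p$, set

$$F=\mathrm{diag}(f_{\sigma(i)}),\qquad a_i=\sigma(i),\qquad b=1,\qquad H_i=z^{p-1}f/f_{\sigma(i)}$$

These $p!$ systems are distinct and causal, with $2p-1$ taps. They all give

$$P=xI,\qquad C_i=z^{p-1}f,\qquad Q=1+f^2\sum_{i=1}^p1/f_i$$

To check regularity, relabel the $\alpha_i$ and write Eq. (2) as

$$\sum_i\frac{\alpha_i}{(x-i)^2}=-\frac{\beta}{f(x)^2}$$

The left side has zero residues. The right side has residue $\beta f''(i)/f'(i)^3$ at $x=i$. The nonzero polynomial $f''$ has degree $p-2$ and cannot vanish at all $p$ points. Hence $\beta=0$, and then $\alpha=0$. For $m>1$, repeat the output $m$ times with independent noises. ∎

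## 4. Second Bound: Unrestricted Memory

With infinite memory, the output variances cannot be eliminated in this way. Bézout's inequality, applied to all $p+m$ variances, gives $(p+m)!$. The true bound does not depend on $m$.

**Theorem 2.** For any $p,m\ge1$, at most $(p+1)!$ regular models are equivalent to one another. This number is attained by distinct causal, stable, rational systems with rational input spectra.

*Proof.* Take a finite collection of equivalent regular models and apply Lemma 1. Let $\mathcal E\subset\mathbb C^{p+m}$ be the set of their variance vectors $(a,b)$.

*Step 1: Reduction to a diagonal matrix.* Let $V\subset\mathbb C^p$ be the common zero set of the off-diagonal entries of $\pi_\omega G_\omega$, $\omega\in\Omega$. When $m=1$, this is all of $\mathbb C^p$. We have $\mathcal E\subset V\times\mathbb C^m$, and the components of $V$ have total degree at most $p!$. It suffices to prove, for each component $Y$ of dimension $r$, that

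$$\#\bigl(\mathcal E\cap(Y\times\mathbb C^m)\bigr)\le(r+1)\deg Y\tag{9}$$

On $Y$, the matrix $G_\omega$ is diagonal wherever it is defined. Put

$$g_{\omega,j}(a,b)=[G_\omega(a)]_{jj}-b_j$$

*Step 2: A counting function.* Let $Z\subset Y\times\mathbb C^m$ be an irreducible variety of dimension $N$. A *labeling* is a map $\iota:\{1,\dots,N\}\to\{1,\dots,m\}$. Its *type* is $k=(k_1,\dots,k_m)$, where $k_j$ is the number of times the label $j$ is used. Consider the system

$$g_{\omega_e,\iota(e)}=c_e,\qquad e=1,\dots,N\tag{10}$$

on the part of $Z$ where all $\pi_{\omega_e}$ are nonzero.

Let $[k]_Z$ be the largest number of isolated solutions of Eq. (10), over all $\omega_e\in\Omega$ and $c_e\in\mathbb C$. It depends on $\iota$ only through its type. It is finite by Fact (b), because clearing denominators makes the equations multiaffine. Define

$$\Psi(Z)=\sum_{k_1+\cdots+k_m=N}[k]_Z$$

For a point, the system is empty and $\Psi=1$.

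The maximum $[k]_Z$ is attained for almost every choice of the $\omega_e$ and $c_e$. Indeed, by Fact (c), it is attained on a nonempty open set. By Fact (d), the set on which it is attained is a finite Boolean combination of zero sets of real-analytic functions on $\Omega^N\times\mathbb C^N$. Such a set is either null or of full measure.

*Step 3: Every such $Z$ contains at most $\Psi(Z)$ points of $\mathcal E$.* We use induction on $N$, the case $N=0$ being clear. Suppose $N\ge1$ and $Z$ contains a point of $\mathcal E$. If all $g_{\omega,j}$ vanished on $Z$ near that point, then by Eq. (5) a nonzero tangent vector $(\alpha,\beta)$ there would satisfy Eq. (2) on $\Omega$. This contradicts regularity. Hence some polynomial $\pi_{\omega_0}g_{\omega_0,j}$ is not identically zero on $Z$.

Let $Z_1,\dots,Z_t$ be the components of its zero set in $Z$ that are not contained in $\{\pi_{\omega_0}=0\}$. They have dimension $N-1$ and cover $\mathcal E\cap Z$.

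Fix a type $k$ with sum $N-1$. For almost every choice of parameters, Eq. (10) has $[k]_{Z_i}$ isolated solutions on each $Z_i$. For almost every choice, it also has no solution on the sets $Z_i\cap Z_{i'}$, $i\ne i'$, or $Z_i\cap\{\pi_{\omega_0}=0\}$, since these have dimension less than $N-1$. The solutions are then distinct, and they are isolated on $Z$ once the equation $g_{\omega_0,j}=0$ is adjoined. Thus, with $\mathbf e_j$ the $j$th unit vector,

$$\sum_i[k]_{Z_i}\le[k+\mathbf e_j]_Z$$

Summing over $k$ gives $\sum_i\Psi(Z_i)\le\Psi(Z)$, which completes the induction.

*Step 4: The bound on $\Psi$.* Now let $Z=Y\times\mathbb C^m$ and $N=r+m$. By Fact (a), $\deg Z=(N!/r!)\deg Y$. For vectors $\mathbf c_e=(c_{e1},\dots,c_{em})$, consider the $N$ multiaffine equations

$$\det\bigl[S(\omega_e)-\mathrm{diag}(a,\,b+\mathbf c_e)\bigr]=0,\qquad e=1,\dots,N\tag{11}$$

Because $G$ is diagonal on $Y$, the left side factors on $Z$, wherever $\pi_{\omega_e}\ne0$, as

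$$\pi_{\omega_e}\prod_{j=1}^m\bigl(g_{\omega_e,j}-c_{ej}\bigr)$$

For almost every choice of parameters, each labeling yields its maximal number of isolated solutions. Also, no point of the $N$-dimensional variety $Z$ makes more than $N$ of the factors $g_{\omega_e,j}-c_{ej}$ vanish. Different labelings therefore give different points, and each point is an isolated solution of Eq. (11). By Fact (b),

$$\sum_k\frac{N!}{k_1!\cdots k_m!}\,[k]_Z\le\frac{N!}{r!}\deg Y\tag{12}$$

If some $k_j=0$, then $b_j$ is unconstrained in Eq. (10), and $[k]_Z=0$. In the remaining terms every $k_j\ge1$ and $\sum_j(k_j-1)=r$. Repeated use of $i!\,j!\le(i+j-1)!$ gives $k_1!\cdots k_m!\le(r+1)!$. Equation (12) now yields $\Psi(Z)\le(r+1)\deg Y$. With Step 3, this proves Eq. (9) and the bound.

*Step 5: Attainment.* Let $m=1$ and $n=p+1$, and use $f_1,\dots,f_n$ from Eq. (8). Write

$$f_i=\frac{(1+\rho_iz)(z+\rho_i)}{\rho_iz},\qquad0<\rho_i<1$$

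Define

$$\vartheta=\prod_{i=1}^n\frac{z+\rho_i}{1+\rho_iz},\qquad\theta=(1,\dots,1,\vartheta)^T,\qquad S=xI-\frac{\theta\theta^*}{\sum_{i=1}^n1/f_i}$$

On the unit circle, $|\vartheta|=1$. For a permutation $\sigma$ of $1,\dots,n$, let $D=\mathrm{diag}(\sigma(i))$. By the Schwarz inequality, $S-D$ is positive semidefinite, with null space spanned by the vector $(\theta_i/f_{\sigma(i)})_i$. The last entry of this vector is nonzero, so the input block of $S-D$ is positive definite. Thus $S$ has the form of Eq. (3), with

$$H_i=-\vartheta\,f_{\sigma(n)}/f_{\sigma(i)},\qquad i=1,\dots,p$$

The factor $\vartheta$ cancels the only pole in $|z|\le1$, so the system is causal and stable. It is regular because the functions $(x-i)^{-2}$ are linearly independent. The gains $|H_i|$ determine $\sigma$, so the $n!$ systems are distinct. For $m>1$, append outputs consisting of noise alone. ∎

If only $q$ of the input variances are unknown, the others may be held fixed in both upper-bound proofs. The bounds become $q!$ and $(q+1)!$. The case $q=0$ is the uniqueness on which Holmes's second procedure rests.

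## 5. Identification for Every Input

We next ask which systems have no rival, whatever the input may be. Say that output $j$ can be *isolated* if $HX_j=\mathbf e_j$ for some vector $X_j$ of real polynomials in $z^{-1}$. In words, some finite input burst, ending by time zero, produces a unit pulse at output $j$ at time zero and no other response.

**Theorem 3.** Let $H$ be causal with finite memory, and suppose that no minor of $H$, of any order, has a zero on the unit circle. Let $s$ be the number of outputs that cannot be isolated.

(a) If $p<m+s$, no model containing $H$ is equivalent to another causal finite-memory model.

(b) If $p\ge m+s$, then for any positive noise variances there is a rational, everywhere positive definite input spectrum for which the model is equivalent to one with a different causal finite-memory system. The second system may have the longer memory.

*Proof.* Mark a second model by tildes. Put $\Delta_u=\mathrm{diag}(\tilde a-a)$, $\Delta_v=\mathrm{diag}(\tilde b-b)$, and $\Delta=\mathrm{diag}(\Delta_u,\Delta_v)$. Comparing the blocks of Eq. (3) shows that the models are equivalent exactly when

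$$F=\tilde F+\Delta_u,\qquad(\tilde H-H)\tilde F=H\Delta_u,\qquad H\Delta_u\tilde H^*=-\Delta_v\tag{13}$$

(a) By the last equation, every output at which $\Delta_v$ is nonzero can be isolated. Thus $\Delta$ has at least $s$ zero diagonal entries.

Suppose $\Delta_{jj}\ne0$. Among the other $p+m-1$ indices, choose two sets $I_1,I_2$ of size $p$ that overlap in exactly $\max(0,p-m+1)$ indices. Since this number is at most $s$, the overlap can be placed where $\Delta$ vanishes.

Both $S_0=S-\mathrm{diag}(a,b)$ and $S_0-\Delta$ have rank $p$. Their minors with rows $I_1\cup\{j\}$ and columns $I_2\cup\{j\}$ are therefore zero. But these minors differ by $\pm\Delta_{jj}\det S_0[I_1,I_2]$. By Eq. (3), the last determinant is, up to sign, $\det F$ times one minor of $H$ and the conjugate of another, an empty minor being one. It is nonzero, which is a contradiction. Hence $\Delta=0$ and the models coincide.

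(b) Number the outputs so that the first $s$ cannot be isolated. Set

$$\Delta_u=\mathrm{diag}(-I_s,\ \eta I_{p-s}),\qquad\Delta_v=\mathrm{diag}(0_s,\ -\lambda I_{m-s}),\qquad\Gamma=-\Delta_v-H\Delta_uH^*$$

The leading $s\times s$ minor of $H$ has no zero on the circle. For small $\eta>0$, the leading $s\times s$ block of $\Gamma$ is therefore positive definite there. For large $\lambda$, so is $\Gamma$.

Form a $p\times m$ matrix $X$, polynomial in $z^{-1}$, with $HX=-\Delta_v$. For its last $m-s$ columns, take the vectors $\lambda X_j$. For the first $s$, write $H=[H_a,\ H_b]$ with $H_a$ square, and take $s$ of the $p-m$ columns of

$$z^{-k}\begin{bmatrix}-\mathrm{adj}(H_a)H_b\\ \det(H_a)\,I\end{bmatrix}$$

with $k$ large. These columns lie in the null space of $H$ and are independent everywhere on the circle. The system $\tilde H=X^*\Delta_u^{-1}$ is causal, has finite memory, and satisfies the last part of Eq. (13).

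Let $W=[-H,\ I]$ and $\tilde W=[-\tilde H,\ I]$. Then $W\Delta W^*=-\Gamma$ and $\tilde W\Delta W^*=0$. Since $\Delta$ has exactly $m$ negative entries, the rows of $W$ span a maximal negative subspace for the form $\Delta$. On the $\Delta$-orthogonal complement of this subspace, the form is nonnegative and vanishes only on vectors annihilated by $\Delta$.

If $y\tilde W\Delta=0$ for a row vector $y$, then $y\Delta_v=0$ and $yX^*=0$. The independence of the first $s$ columns of $X$ forces $y=0$. Hence $\tilde\Gamma=\tilde W\Delta\tilde W^*$ is positive definite.

Put $E=\tilde H-H$ and $R=H\Delta_u$. Then $RE^*=\Gamma$, so $E$ has full row rank. In particular, $\tilde H\ne H$. Define

$$\tilde F=R^*\Gamma^{-1}R+\mu\bigl[I-E^*(EE^*)^{-1}E\bigr],\qquad F=\tilde F+\Delta_u$$

Then $E\tilde F=R$, and all of Eq. (13) holds. Moreover, $E\tilde FE^*=\Gamma$ and $EFE^*=\tilde\Gamma$. Both $F$ and $\tilde F$ are thus positive on the range of $E^*$, while the bracket projects onto the orthogonal complement of that range. For large $\mu$, both are positive definite on the whole circle. They are rational with real coefficients.

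Finally, multiply $F$, $\tilde F$, and $\Delta$ by a small positive constant, so that $\tilde a$ and $\tilde b$ are positive. ∎

Fix the number of taps at $\ell\ge2$. Almost every system satisfies the hypothesis on minors, because a zero at a given nonreal point of the circle has real codimension two, and a zero at $\pm1$ has codimension one.

If $p=m$, then $s=0$ would make $\det H$ a monomial, so almost every system has $s\ge1$. If $p>m$, loss of row rank has complex codimension at least two. For almost every system, the polynomial matrix $z^{1-\ell}H(z)$ in $z^{-1}$ then has full row rank everywhere, and so has a polynomial right inverse, giving $s=0$. Consequently, *almost every system is identified for all inputs, in the sense of Theorem 3, if $m\ge p$, and almost none is if $m<p$.*

Special systems do better. If a system satisfying the hypothesis has a nonmonomial factor common to all its entries, then $s=m$. It is identified for all inputs whenever $p<2m$.

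## 6. Two Examples

The first example shows that regularity cannot be dropped from Theorem 1, even with colored inputs and no memoryless path. Let $y=z+z^{-1}$ and

$$F=\mathrm{diag}\Bigl(\frac1{3+y},\ \frac1{3-y}\Bigr),\qquad a=(1,1),\qquad H=(h,h),\qquad h=z^k\prod_{t=5}^{k+4}(t-y)$$

For each $t=5,\dots,k+4$, take

$$\tilde a=\Bigl(1+\frac1{t+3},\ 1-\frac1{t-3}\Bigr),\qquad\tilde b=b,\qquad\tilde H=\frac{h}{t-y}\,(t+3,\ t-3)$$

The corresponding input density is

$$\tilde F=\mathrm{diag}\Bigl(\frac{t-y}{(t+3)(3+y)},\ \frac{t-y}{(t-3)(3-y)}\Bigr)$$

It is positive definite, and substitution verifies Eq. (13). Two inputs thus admit $k+1$ equivalent finite-memory models for every $k$. None is regular, because its two gains are proportional.

The second example shows that, when nonregular models are admitted, detecting an ambiguity is computationally hard. Let $x=5+z+z^{-1}$, $f_1=x-1$, and $f_2=x-2$. Given positive integers $\kappa_1,\dots,\kappa_p$ and a set $T$ of inputs, take independent inputs, $b=1$, and

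$$(F_{ii},\ a_i,\ H_i)=\begin{cases}(\kappa_if_1,\ \kappa_i,\ zf_2),&i\in T\\(\kappa_if_2,\ 2\kappa_i,\ zf_1),&i\notin T\end{cases}$$

Then $P=\mathrm{diag}(\kappa_ix)$ and $C_i=\kappa_izf_1f_2$, while $Q$ is a polynomial in $x$ that depends on $T$ only through $K=\sum_{i\in T}\kappa_i$.

By Eq. (4), an equivalent model with input variances $\kappa_it_i$ makes

$$Q-(f_1f_2)^2\sum_i\frac{\kappa_i}{x-t_i}$$

constant. The weights are positive, so poles cannot cancel one another, and every $t_i$ must be 1 or 2. The model therefore comes from a set $\tilde T$, with sum $\tilde K$ say. The displayed expression equals $1+(\tilde K-K)f_1f_2$, so $\tilde K=K$. The equivalent models thus correspond exactly to the subsets with sum $K$.

Given an instance of the subset-sum problem with positive weights and target $K$, append a weight $K$ and let $T$ consist of that weight alone. A second model exists if and only if the instance is solvable. Hence deciding whether a given model has an equivalent is NP-hard, even for one output, three taps, and independent first-order moving-average inputs.

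## 7. Conclusions

When every channel carries uncorrelated white noise of unknown variance, the observed spectra of a system with $p$ inputs are compatible with at most $(p+1)!$ regular models. At most $p!$ of these have finite memory. Both numbers are attained, and neither depends on the number of outputs. Finite memory, which removes the ambiguity among regular models for one input, reduces it in general by only the factor $p+1$.

The bounds count only regular members of an equivalence class, and Section 6 shows that no bound in terms of $p$ holds for the others. They concern second-order information, which is all the information available when the signals are Gaussian.

For causal finite-memory systems whose minors do not vanish on the unit circle, Theorem 3 decides when the variances required by Holmes's second procedure are determined by the spectra for every input. This occurs exactly when $p<m+s$.
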